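\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{An exponential lower bound on smoothing Newton and\\ infeasible interior-point methods for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
We show that two classical families of Newton methods for linear programs can take exponentially many iterations from their natural starting points. The first consists of the smoothing Newton (non-interior path-following) methods, which are Newton methods for the smooth barrier augmented Lagrangian (SBAL) function. The second consists of the infeasible primal-dual interior-point methods. Our examples are strictly feasible and have $n$ variables and small integer data, and $2^{\Omega(n)}$ iterations are needed to reach a constant accuracy. The bound holds for all rules for the step sizes and the barrier parameter that keep the usual measures of progress polynomially bounded. We also give a smoothing Newton method which, from an arbitrary point, stops after $O(\sqrt n\ln(1/\epsilon)+\sqrt{\Gamma\ln(1/\epsilon)})$ iterations, where $\Gamma$ is the size of a solution relative to the starting point. On our examples the two bounds agree up to a factor $O(\ln\Gamma)$.}

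\section{Introduction}

The subject of this paper is the linear program
\begin{equation}\label{dual}
\min_y\ -b^Ty\quad\text{s.t.}\quad A^Ty\le c,
\end{equation}
together with its partner in standard form,
\begin{equation}\label{primal}
\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$. We write $v$ for the slack vector of \eqref{dual} and measure accuracy by the Karush-Kuhn-Tucker (KKT) error
\[
\err(x,y,v)=\max\{\|Ax-b\|_\infty,\ \|A^Ty+v-c\|_\infty,\ \|\min(x,v)\|_\infty\}.
\]

The simplex method can be exponential \cite{KM72}. Path-following interior-point methods are polynomial, but in their basic form they need a well-centered feasible starting point. Two families of Newton methods were developed in the 1990s to remove this requirement without changing the problem.

The infeasible interior-point methods \cite{KMM93,Miz94,Roos06,Wri97,Zha94} start from positive vectors, such as $x^0=v^0=\zeta e$, and reduce the infeasibility together with the gap $x^Tv$. Global convergence is known for every $\zeta>0$. The polynomial bounds, however, assume that the starting point dominates an optimal solution.

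The smoothing Newton methods \cite{BX98,BX00,CH93,EK02,Kan96,QSZ00} do not even require positivity. They replace the complementarity conditions by the Chen-Harker-Kanzow-Smale (CHKS) equations \cite{CH93,Kan96,Sma86}, take damped Newton steps that control the residual, and drive the smoothing parameter to zero. Global linear and local quadratic convergence have been proved under suitable assumptions, but no polynomial bound has been found for these classical methods.

The same equations arise from the smooth barrier augmented Lagrangian (SBAL) function of Liu, Dai and Huang \cite{LDH22}. Those authors emphasize that the function is defined everywhere, so that their majorization-minimization method may start at any point. They seek a complexity bound that depends on the accuracy and on the condition number of $AA^T$. This raises a basic question: what does an arbitrary starting point cost, even when exact Newton steps on the SBAL function are available?

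\subsection{Our contributions.}
We show that the cost is exponential in the worst case, and we determine it almost exactly.

First, we construct strictly feasible linear programs with $n$ variables, with matrix entries in $\{0,\pm1,\pm2\}$, and with polynomially bounded integer vectors $b$ and $c$. On them the classical smoothing Newton methods, started at the origin with polynomially bounded parameters, need $2^{\Omega(n)}$ iterations to reduce the KKT error from $1$ to $1/32$ (Theorem \ref{thm:smooth} and Corollary \ref{cor:classic}). The proof does not depend on the line search or on the update of the smoothing parameter. It only uses a bound on that parameter and on the residual. The condition number of $AA^T$ is $O(n^2)$.

Second, the same construction defeats the infeasible interior-point methods, on problems where all entries of $A$, $b$ and $c$ lie in $\{0,\pm1,\pm2\}$. If the starting point has components in $[1,W]$ and the gap never exceeds $W^2$, with $W$ subexponential, then $\Omega(2^{n/8}/(nW))$ iterations are needed (Theorem \ref{thm:ipm}). This holds for all centering parameters and all primal and dual step sizes. Thus the assumption on the starting point in the known polynomial bounds cannot be dropped.

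Third, we give a smoothing Newton method that needs
\[
O\big(\sqrt n\,\ln(1/\epsilon)+\sqrt{\Gamma\ln(1/\epsilon)}\,\big)
\]
iterations from any starting point on any solvable linear program (Theorem \ref{thm:upper}). The number $\Gamma$, defined in \eqref{Gamma}, compares a solution with the starting point. Our examples show that the exponent $1/2$ of $\Gamma$ is optimal for methods that keep the smoothing parameter and the residual bounded.

The lower bounds do not cover runs in which the smoothing parameter, the residual or the gap is allowed to be exponentially large. This excludes big-$M$ starting points, the homogeneous self-dual embedding, and heuristics such as \cite{Meh92} when they let the gap grow that much. Some restriction of this kind is necessary, since our own method is polynomial when its initial smoothing parameter is large enough. We make no claim about the first-order method of \cite{LDH22}.

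\subsection{Some related works.}
For CHKS smoothing, Hotta, Inaba and Yoshise \cite{HIY00} proved a bound that is polynomial in $1/\epsilon$, and Xu and Burke \cite{XB99} obtained a polynomial method by keeping the iterates interior. Recently, Dai, Diao, Liu and Zhang \cite{DDLZ26} proved a polynomial bound for a specially designed path-following smoothing Newton method. Our lower bound concerns the classical methods, and our upper bound gives the sharp dependence on the starting point.

The homotopy in our method is of the type used in \cite{HY99}, and estimating the number of iterations by a quantity accumulated along the path goes back to \cite{SSZ91}. For infeasible interior-point methods that keep the infeasibility proportional to the barrier parameter, the bounds in \cite{Miz94,Roos06} are $O(n\ln(1/\epsilon))$ from a dominating starting point. Our analysis gives $O(\sqrt n\ln(1/\epsilon))$ in that setting. This order was already known through self-dual embeddings and their reinterpretation in the original variables \cite{MTY95,YTM94}.

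The lower bounds for feasible interior-point methods in \cite{ABGJ18,AGV22,DNT08} are exponential in the dimension. They use exponentially many constraints or coefficients with exponentially many digits, as they must, because the methods concerned are polynomial in the input length. Our bounds hold for inputs of polynomial length, even in unary. We know of no earlier bound of this kind for either of the two families. The closest work in spirit is that of Megiddo and Shub \cite{MS89}, who showed that interior trajectories started near the boundary can follow a long simplex path.

Our construction uses known ingredients. Its core is a Klee-Minty cube in essentially the form of Kitahara and Mizuno \cite{KM11}. We traverse it by a parametric solution path, and such paths can be exponentially long by Murty \cite{Mur80}. The cube describes a parabola by repeated folding, as Ben-Tal and Nemirovski \cite{BN01} describe a circle. We add an estimate that tolerates errors in feasibility and complementarity, and a way of forcing the Newton iterates along the path with small data.

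\subsection{Organization and notations.}
Section 2 recalls the SBAL function and defines the two classes of methods. The hard problems are constructed in section 3, and the lower bounds are proved in section 4. Section 5 presents our method and its complexity, and section 6 concludes.

Superscripts on vectors count iterations, and subscripts denote components. We write $e$ for the vector of ones, $x\circ v$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm. Minima, quotients, square roots and inequalities of vectors are componentwise. A \emph{primal vector} is any $x$ with $Ax=b$, and a \emph{dual vector} is any $v$ of the form $c-A^Ty$. Neither is required to be nonnegative.

\section{The SBAL function and two classes of Newton methods}

We take the penalty parameter $\rho$ of \cite{LDH22} equal to one, which amounts to rescaling $x$, $b$ and $\mu$, and we write the barrier parameter as $\mu=\tau^2$. For $x,v\in\R^n$ and $\tau\ge0$, define $r=r(x,v,\tau)$, $z$ and $s$ by
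\begin{equation}\label{rzs}
r_j=\tfrac12\Big(\sqrt{(x_j-v_j)^2+4\tau^2}-x_j-v_j\Big),\qquad z=x+r,\qquad s=v+r .
\end{equation}
The CHKS function is $-2r$. With $v=c-A^Ty$ and $\tau>0$, the SBAL function is
\[
L_B(y,x)=-b^Ty+\sum_{j=1}^n\big(-\tau^2\ln s_j+\tfrac12z_j^2-\tfrac12x_j^2\big).
\]
By \cite[Lemma 2.1]{LDH22}, $\nabla_yL_B=(Ax-b)+Ar$ and $\nabla_xL_B=r$. Hence the equation $\nabla L_B=0$ has the same Newton directions as the CHKS system
\begin{equation}\label{chks}
Ax=b,\qquad r(x,c-A^Ty,\tau)=0 .
\end{equation}

\begin{lem}\label{lem:basic}
Let $\tau>0$.

(1) We have $z>0$, $s>0$, $z\circ s=\tau^2e$ and $-r<\min(x,v)\le\tau e-r$.

(2) Each $r_j$ is convex in $(x,v,\tau)$, and is nondecreasing and $1$-Lipschitz in $\tau$.

(3) The linearization of $r$ at $(x,v,\tau)$ takes the value $\tilde r$ at $(x^+,v^+,\tilde\tau)$ if and only if
\begin{equation}\label{step}
s\circ(x^++\tilde r)+z\circ(v^++\tilde r)=2\tau\tilde\tau e .
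\end{equation}
\end{lem}
\begin{proof}
The first three relations in (1) follow from \eqref{rzs}. The last holds because $\min(x,v)+r=\min(z,s)$. The function $r_j$ is a norm of a linear map plus a linear function, so it is convex and positively homogeneous. Its partial derivatives with respect to $x_j$, $v_j$ and $\tau$ are
\[
-\frac{s_j}{z_j+s_j},\qquad-\frac{z_j}{z_j+s_j},\qquad\frac{2\tau}{z_j+s_j}\in(0,1].
\]
This gives (2). By homogeneity, the linearization equals $(2\tau\tilde\tau-s_jx_j^+-z_jv_j^+)/(z_j+s_j)$, which gives (3).
\end{proof}

\begin{defi}\label{def:smooth}
Let $W\ge1$. A \emph{smoothing run of radius $W$} is a sequence of primal vectors $x^k$, dual vectors $v^k=c-A^Ty^k$ and parameters $\tau_k\in(0,W]$ with the following properties.

(a) The residual $r^k=r(x^k,v^k,\tau_k)$ satisfies $\|r^k\|_\infty\le W$.

(b) The pair $(x^+,v^+)=(x^{k+1},v^{k+1})$ satisfies \eqref{step} at $(x^k,v^k,\tau_k)$ for some $\tilde\tau\in[0,W]$ and some $\tilde r$ with $\|\tilde r\|_\infty\le W$.

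\noindent The run is \emph{one-sided} if all the vectors $r^k$ and $\tilde r$ are nonnegative.
\end{defi}

A Newton step for \eqref{chks} with step size $\alpha\in[0,1]$ has $\tilde r=(1-\alpha)r^k$. Here $\tilde\tau=\tau_k$ if $\tau$ is frozen during the step \cite{BX98,Kan96}, and $\tilde\tau=\tau_k+\alpha\Delta\tau\in[0,\tau_k]$ if $\tau$ is one of the unknowns \cite{BX00,EK02,QSZ00}. Some variants use a smaller value of $\tau$ on the right-hand side, and then $\|\tilde r\|_\infty\le(1-\alpha)\|r^k\|_\infty+\alpha\tau_k$. A predictor and a corrector count as two iterations.

We call a method \emph{classical} if it takes such steps, never increases $\tau$, and is globalized in one of the usual ways: it keeps $\|r^k\|\le\beta\tau_k$, or its line search decreases $\|r\|$ at the current $\tau$, or its line search decreases $\|(r,\tau)\|$. By Lemma \ref{lem:basic} (2), the runs of a classical method have radius
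\begin{equation}\label{radius}
W=\max\{1,\ \beta\tau_0,\ \|r^0\|+\sqrt n\,\tau_0\},
\end{equation}
where $\beta=0$ if no neighborhood is used. Suppose in addition that $r^0\ge0$, and that $\tilde r=(1-\alpha)r^k$ and $\tau_{k+1}\ge\tilde\tau$ in every step, as in the schemes of \cite{BX00,QSZ00} applied to \eqref{chks}. Then convexity gives $r^{k+1}\ge\tilde r$, so the run is one-sided.

The only property of a Newton step that we need is that the new primal vector is still almost complementary to the old dual vector.

\begin{lem}\label{lem:cross}
Consider a smoothing run of radius $W$, and let $(x,v)$ be either $(x^k,v^k)$ or $(x^{k+1},v^k)$. Then $\|\min(x,v)\|_\infty\le5W$. If the run is one-sided, then also $\min(x_j,v_j)\le1/4$ whenever $\max(x_j,v_j)\ge40W^3$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:basic} (1), all components of all iterates are at least $-W$, and $\min(x^k,v^k)\le2We$. Let $z$ and $s$ belong to iteration $k$. In a one-sided run $x^k\le z$ and $v^k\le s$, while $z_js_j\le W^2$. This proves both claims for $(x^k,v^k)$.

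Since $z_j\le W^2/s_j$ and $v_j^{k+1}+\tilde r_j\ge-2W$, equation \eqref{step} gives
\begin{equation}\label{crossineq}
x_j^{k+1}+\tilde r_j\le\frac{2W^2}{s_j}+\frac{2W^3}{s_j^2}.
\end{equation}
If $v_j^k\ge2W$, then $s_j\ge W$ and so $x_j^{k+1}\le5W$. This proves the first claim. In a one-sided run, $s_j\ge v_j^k$ and $\tilde r_j\ge0$. By \eqref{crossineq}, $v_j^k>1/4$ then implies $x_j^{k+1}<40W^3$, and $v_j^k\ge40W^3$ implies $x_j^{k+1}<1/4$.
\end{proof}

We describe the infeasible interior-point methods in the same manner.

\begin{defi}\label{def:ipm}
Let $W\ge1$. An \emph{interior run of radius $W$} is a sequence $(x^k,y^k,v^k)$ with $x^k>0$, $v^k>0$ and $(x^k)^Tv^k\le W^2$, whose steps have the form
\[
x^{k+1}=x^k+\alpha_P\Delta x,\qquad(y^{k+1},v^{k+1})=(y^k,v^k)+\alpha_D(\Delta y,\Delta v),
\]
where
\begin{gather*}
A\Delta x=\vartheta(b-Ax^k),\qquad A^T\Delta y+\Delta v=\vartheta(c-A^Ty^k-v^k),\\
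v^k\circ\Delta x+x^k\circ\Delta v=\psi-x^k\circ v^k .
\end{gather*}
The numbers $\alpha_P,\alpha_D,\vartheta\in[0,1]$ and the target $\psi\in\R^n$ may be chosen freely in every step, provided that either $e^T\psi\le W^2$ or the gap at the midpoint of the step is at most $W^2/2$.
\end{defi}

In \cite{KMM93,Miz94,Roos06} and \cite[Chapter 6]{Wri97}, both the gap and $e^T\psi$ stay below a constant multiple of the initial gap. From $x^0=v^0=\zeta e$ with $\zeta\ge1$, these methods therefore have radius $O(\sqrt n\,\zeta)$. The midpoint alternative admits arbitrary higher-order corrections, as long as the gap is controlled along the step.

\begin{lem}\label{lem:crossipm}
In an interior run of radius $W$, $\min\{(x^{k+1})^Tv^k,\ (x^k)^Tv^{k+1}\}\le W^2$.
\end{lem}
\begin{proof}
The sum of the two products is at most four times the gap at the midpoint, which settles the second alternative. In the first alternative, summing the last Newton equation gives
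\[
\alpha_D(x^{k+1})^Tv^k+\alpha_P(x^k)^Tv^{k+1}
=(\alpha_P+\alpha_D-\alpha_P\alpha_D)(x^k)^Tv^k+\alpha_P\alpha_De^T\psi\le(\alpha_P+\alpha_D)W^2 .
\]
The claim follows, the case $\alpha_P=\alpha_D=0$ being trivial.
\end{proof}

\section{A family of hard linear programs}

Let $d\ge6$ and $\omega\in\{1,2,4,\ldots\}$, and define $N$ and $p$ by $N=2^{d-1}\omega=2^p$. The problem $\LP(d,\omega)$ is to minimize $\omega\phi_1$ over nonnegative $\xi,t,\phi\in\R^d$ and $q\in\R^{p-1}$, subject to
\begin{align}
w_i:=t_i-\xi_i-2\textstyle\sum_{j<i}\xi_j&\ge0,&&i=1,\ldots,d,&&[\eta_i]\label{ca}\\
2t_{i-1}-t_i&\ge0,&&i=1,\ldots,d,&&[\nu_i]\label{cb}\\
\phi_i-2\phi_{i+1}-\xi_i&\ge0,&&i=1,\ldots,d,&&[\kappa_i]\label{cc}\\
q_{j-1}-2q_j-1&\ge0,&&j=1,\ldots,p.&&[\pi_j]\label{cd}
\end{align}
Here $t_0=\omega/2$, $\phi_{d+1}=0$, $q_0=\sum_i\xi_i$ and $q_p=0$, and the multipliers are shown in brackets. The constraints \eqref{ca} form the cube. The other three groups generate its exponentially large capacities, its costs, and the demand $\sum_i\xi_i\ge N-1$ from small data.

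We pass to the form \eqref{primal} by adding one slack variable per constraint. Then $A=[G,-I]$ for a matrix $G$ with entries in $\{0,\pm1,\pm2\}$, and $n=6d+2p-1$. The entries of $b$ and $c$ lie in $\{0,1,\pm\omega\}$. The absolute row and column sums of $G$ are $O(d)$, so $AA^T=I+GG^T$ has condition number $O(d^2)$.

A primal vector lists the variables and the left-hand sides of \eqref{ca}--\eqref{cd}. A dual vector lists their complementary partners. The partner of a left-hand side is its multiplier. With $\kappa_0=\omega/2$ and $\nu_{d+1}=0$, the partners of $\xi_i$, $t_i$, $\phi_i$ and $q_j$ are, respectively,
\begin{equation}\label{reduced}
\sigma_i:=\kappa_i+\eta_i+2\sum_{j>i}\eta_j-\pi_1,\qquad\nu_i-2\nu_{i+1}-\eta_i,\qquad2\kappa_{i-1}-\kappa_i,\qquad2\pi_j-\pi_{j+1}.
\end{equation}
For $0\le i\le d$, put $f_i=\sum_{j\le i}\xi_j$ and $g_i=\pi_1/2-\sum_{j>i}\eta_j$. Then
\begin{equation}\label{fg}
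\xi_i=f_i-f_{i-1},\quad w_i=t_i-f_i-f_{i-1},\quad\eta_i=g_i-g_{i-1},\quad\sigma_i=\kappa_i-g_i-g_{i-1}.
\end{equation}
Thus the primal quantities $(\xi,w,t,\phi,f)$ mirror the dual quantities $(\eta,\sigma,\kappa,\nu,g)$.

The \emph{origin} is the point where $\xi,t,\phi,q$ and $y$ vanish. Its primal vector $x^{\rm o}$ has entries in $\{0,-1,\omega\}$, and its dual vector is $c$. The entries of $\min(x^{\rm o},c)$ are $0$ or $-1$, so the KKT error at the origin is $1$.

\begin{lem}\label{lem:sol}
The problem $\LP(d,\omega)$ and its dual are strictly feasible, and they have an optimal pair with $\|x^*\|_1+\|v^*\|_1\le7N^2$.
\end{lem}
\begin{proof}
For small $\gamma>0$, take $t_i=(2-\gamma)^i\omega/2$, $\xi_i=\gamma$ for $i<d$, $\xi_d=N-1/2$ and $q_j=(1+\gamma)(2^{p-j}-1)$ for $j\ge1$. Choosing $\phi_d,\ldots,\phi_1$ successively large gives a strictly feasible point. For the dual, take $\kappa_i=\omega/2$ and $\eta_i=\pi_j=1$, and choose $\nu_d,\ldots,\nu_1$ successively large.

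For an optimal pair, take $t_i=\kappa_i=2^{i-1}\omega$ and
\[
f_1=\cdots=f_{d-1}=1,\quad f_d=N-1,\qquad g_0=\cdots=g_{d-1}=\omega/2,\quad g_d=N-\omega/2 .
\]
Determine $\phi,q,\nu,\pi$ by making \eqref{cc} and \eqref{cd} equalities and the second and fourth expressions in \eqref{reduced} zero. By \eqref{fg}, the resulting vectors are nonnegative and complementary. Each of $\phi,\nu,\pi$ has $\ell_1$ norm at most $2N^2$, and the other components sum to at most $11N\le N^2$.
\end{proof}

The next lemma is the key estimate. The cube has a solution path of length about $2^d$. Approximate complementarity forces the primal and the dual vector to be at nearly the same position on this path, and the errors only add up over the $d$ stages. Let $\Pi_i$ be the projection of $\R$ onto $[0,2^i]$.

\begin{lem}\label{lem:cube}
Let $\delta\ge0$, and let $F_0=0,F_1,\ldots,F_d$ and $H_0,\ldots,H_d$ be real numbers such that, for $i=1,\ldots,d$,
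\begin{equation}\label{cubehyp}
|\min(F_i-F_{i-1},\,2^i-H_i-H_{i-1})|\le\delta,\qquad|\min(H_i-H_{i-1},\,2^i-F_i-F_{i-1})|\le\delta .
\end{equation}
Then $|F_d-\Pi_d(H_d)|\le1+3d\delta$.
\end{lem}
\begin{proof}
Let $D_i=F_i-\Pi_i(H_i)$, so that $|D_0|\le1$. Fix $i\ge1$. All four expressions inside the minima in \eqref{cubehyp} are at least $-\delta$. Adding the two that involve $H$ gives $H_{i-1}\le2^{i-1}+\delta$. Hence $a=\Pi_i(H_{i-1})-\Pi_{i-1}(H_{i-1})$ lies in $[0,\delta]$. Since $\Pi_i(2^i-H_i)=2^i-\Pi_i(H_i)$, we have
\begin{align*}
D_i-D_{i-1}&=(F_i-F_{i-1})-\big[\Pi_i(H_i)-\Pi_i(H_{i-1})\big]-a,\\
D_i+D_{i-1}&=\big[\Pi_i(2^i-H_i)-\Pi_i(H_{i-1})\big]-(2^i-F_i-F_{i-1})+a .
\end{align*}
The map $\Pi_i$ is nondecreasing and $1$-Lipschitz. So the first bracket lies between $0$ and $H_i-H_{i-1}$, and the second lies between $0$ and $2^i-H_i-H_{i-1}$.

The first condition in \eqref{cubehyp} now gives $D_i-D_{i-1}\le2\delta$ or $D_i+D_{i-1}\le3\delta$. The second gives $D_i-D_{i-1}\ge-3\delta$ or $D_i+D_{i-1}\ge-2\delta$. Therefore $|D_i|\le|D_{i-1}|+3\delta$, and the result follows by induction.
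\end{proof}

To apply this lemma, we need $t_i$ and $\kappa_i$ to be almost proportional to $2^i$. Put $\Lambda=N/16$, fix a tolerance $\delta$ with $1\le\delta\le\Lambda/2$, and let
\begin{equation}\label{E}
E=2^{-d}\,(1+24d\delta/\omega).
\end{equation}

\begin{defi}\label{def:level}
A primal vector $x$ and a dual vector $v$ are \emph{linked} if $\|\min(x,v)\|_\infty\le\delta$ and
\[
\min(x_j,v_j)\le\omega/4\quad\text{whenever}\quad\max(x_j,v_j)\ge\Lambda .
\]
A primal vector \emph{reaches level} $\lambda$ if $f_d\ge\lambda t_d$ and
\begin{equation}\label{tight}
-\delta\le2t_{i-1}-t_i\le\min\{\delta,\omega/4\},\qquad i=1,\ldots,d .
\end{equation}
A dual vector reaches level $\lambda$ if the same conditions hold with $g$ and $\kappa$ in place of $f$ and $t$.
\end{defi}

\begin{lem}\label{lem:transfer}
Let $5/8\le\lambda\le1$.

(1) If a primal vector $x\ge-\delta e$ reaches level $\lambda$, then $\xi_d\ge2\Lambda-\delta$.

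(2) Suppose that $E\le1/2$ and that $x$ and $v$ are linked. If one of them reaches level $\lambda$, then the other reaches level $\lambda-E$.
\end{lem}
\begin{proof}
(1) By \eqref{tight}, $t_d\ge2^dt_0-(2^d-1)\omega/4\ge N/2$. By \eqref{fg},
\[
\xi_d=w_d+2f_d-t_d\ge t_d/4-\delta\ge2\Lambda-\delta .
\]

(2) All components of $x$ and $v$ are at least $-\delta$. Suppose that $x$ reaches level $\lambda$. By (1) and \eqref{cc}, $\phi_d\ge2\Lambda-2\delta\ge\Lambda$. Also $\phi_i\ge2\phi_{i+1}-2\delta$ for $i<d$, so $\phi_i\ge\Lambda>\delta$ for every $i$. The partner of $\phi_i$ is $2\kappa_{i-1}-\kappa_i$. Since the vectors are linked, $\kappa$ satisfies \eqref{tight}.

If instead $v$ reaches level $\lambda$, the mirror argument gives $\eta_d\ge2\Lambda-\delta$, then $\nu_i\ge\Lambda$ for every $i$, and then \eqref{tight} for $t$. In both cases, therefore, $t$ and $\kappa$ both satisfy \eqref{tight}.

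Let $T=2^{-d}t_d$ and $T'=2^{-d}\kappa_d$. As in (1), $T,T'\ge\omega/4$. From
\[
t_{i-1}-2^{i-1}T=\tfrac12\big((2t_{i-1}-t_i)+(t_i-2^iT)\big)
\]
we get $|t_i-2^iT|\le\delta$ by downward induction. Likewise $|\kappa_i-2^iT'|\le\delta$. Now $\xi_i$ is the partner of $\sigma_i$, and $w_i$ is the partner of $\eta_i$. By \eqref{fg}, the numbers $F_i=f_i/T$ and $H_i=g_i/T'$ thus satisfy \eqref{cubehyp} with $8\delta/\omega$ in place of $\delta$. Dividing the conclusion of Lemma \ref{lem:cube} by $2^d$, we find that $f_d/t_d$ is within $E$ of the projection of $g_d/\kappa_d$ onto $[0,1]$. Since $0<\lambda-E$ and $\lambda\le1$, the claim follows in both directions.
\end{proof}

It remains to see that an approximate solution reaches a high level.

\begin{lem}\label{lem:end}
If a primal vector $x$ and a dual vector $v$ satisfy $\|\min(x,v)\|_\infty\le1/16$, then $x$ reaches level $4/5$.
\end{lem}
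\begin{proof}
Write $\epsilon=1/16$, and note that $N\ge32$ and $2^d\le2N$. From \eqref{cd} and \eqref{cb},
\[
f_d=q_0\ge(1-\epsilon)(N-1)\ge0.9N,\qquad t_d\le N+2^d\epsilon\le1.125N .
\]
Hence $f_d\ge\frac45t_d$, and it remains to prove \eqref{tight}.

We have $\xi_d\ge2f_d-t_d-\epsilon\ge0.675N-\epsilon\ge2$. As in the preceding proof, it follows that all $\phi_i\ge1$. So $|2\kappa_{i-1}-\kappa_i|\le\epsilon$ for all $i$, and $\kappa_d\ge7N/8$. By \eqref{fg} and $t_{d-1}\ge(t_d-\epsilon)/2$,
\[
w_{d-1}=\xi_d+w_d+\xi_{d-1}-t_d+t_{d-1}\ge\xi_d-t_d/2-2.5\epsilon\ge0.1125N-3.5\epsilon>\epsilon .
\]
Thus the partners $\eta_{d-1}$ of $w_{d-1}$ and $\sigma_d$ of $\xi_d$ are at most $\epsilon$. Using \eqref{fg} again,
\[
\eta_d=\kappa_d-\kappa_{d-1}-\sigma_d-\eta_{d-1}+\sigma_{d-1}\ge\kappa_d/2-3.5\epsilon\ge2 .
\]
By the second expression in \eqref{reduced}, all $\nu_i\ge1$. Therefore $|2t_{i-1}-t_i|\le\epsilon$ for all $i$, which implies \eqref{tight}.
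\end{proof}

\section{Exponential lower bounds}

We first prove a bound that does not refer to any algorithm. The argument runs backwards from the last iterate.

\begin{pro}\label{pro:main}
Let $x^0,\ldots,x^K$ be primal vectors and $v^0,\ldots,v^K$ dual vectors of $\LP(d,\omega)$. Suppose that every pair $(x^k,v^k)$ is linked, and that for every $k<K$ at least one of the pairs $(x^{k+1},v^k)$ and $(x^k,v^{k+1})$ is linked. If $\|x^0\|_\infty<\Lambda$ and $\|\min(x^K,v^K)\|_\infty\le1/16$, then $K>7/(80E)$.
\end{pro}
\begin{proof}
The linked pairs form a connected bipartite graph with $K+1$ vertices on each side. It contains a path from $x^K$ to $x^0$ with at most $2K$ edges. By Lemma \ref{lem:end}, $x^K$ reaches level $4/5$.

Suppose that $2KE\le7/40=4/5-5/8$. If the path has an edge, then $K\ge1$ and so $E\le1/2$. Applying Lemma \ref{lem:transfer} (2) along the path shows that $x^0$ reaches level $5/8$. By Lemma \ref{lem:transfer} (1), $\|x^0\|_\infty\ge2\Lambda-\delta>\Lambda$, a contradiction.
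\end{proof}

\begin{thm}\label{thm:smooth}
Consider a smoothing run of radius $W$ on $\LP(d,\omega)$ with $\|x^0\|_\infty\le\max\{W,\omega\}$, and suppose that $\err(x^K,y^K,v^K)\le1/32$.

(1) If $\omega\ge20W$, then $K\ge2^d/(80d)$.

(2) If $\omega=1$, the run is one-sided and $W\le2^{d/3-4}$, then $K\ge2^d/(1400\,dW)$.
\end{thm}
\begin{proof}
Recall that $\Lambda=2^{d-5}\omega$.

(1) Take $\delta=\omega/4\ge5W$. Then $\delta\le\Lambda/2$, $\|x^0\|_\infty\le\omega<\Lambda$ and $E\le7d/2^d$.

(2) Take $\delta=5W$. Since $\Lambda\ge40W^3$, we have $\delta\le\Lambda/2$ and $\|x^0\|_\infty<\Lambda$. Moreover, $E\le121dW/2^d$.

In both cases, Lemma \ref{lem:cross} shows that the pairs $(x^k,v^k)$ and $(x^{k+1},v^k)$ are linked. Proposition \ref{pro:main} gives the bounds.
\end{proof}

\begin{cor}\label{cor:classic}
Suppose that the parameters $\tau_0$ and $\beta$ are bounded by a fixed polynomial in $n$. Then there is a family of strictly feasible linear programs with polynomially bounded integer data on which every classical smoothing Newton method, started at the origin, needs $2^{\Omega(n)}$ iterations to reduce the KKT error from $1$ to $1/32$.
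\end{cor}
\begin{proof}
At the origin, $0<r^0\le(1+\tau_0)e$ by Lemma \ref{lem:basic} (1). For every $\omega\le2^d$ we have $n\le10d$, so the radius \eqref{radius} is at most a polynomial $W(d)$ that does not depend on $\omega$. Let $\omega$ be the least power of two with $\omega\ge20W(d)$. Then $\omega\le2^d$ for large $d$, and Theorem \ref{thm:smooth} (1) applies.
\end{proof}

We now turn to interior runs. The problem $\LP(d,1)$ has $n=8d-3$ variables, and all its data lie in $\{0,\pm1,\pm2\}$.

\begin{thm}\label{thm:ipm}
Consider an interior run of radius $W\le2^{d/2-4}$ on $\LP(d,1)$ with $e\le x^0\le We$, $e\le v^0\le We$ and arbitrary $y^0$. If $\err(x^K,y^K,v^K)\le1/32$, then
\[
K+1\ge\frac{2^d}{560\,dW}.
\]
\end{thm}
\begin{proof}
By Definition \ref{def:ipm}, there are $\theta_k^P,\theta_k^D\in[0,1]$, equal to one for $k=0$, such that
\[
Ax^k-b=\theta_k^P(Ax^0-b),\qquad A^Ty^k+v^k-c=\theta_k^D(A^Ty^0+v^0-c).
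\]
Hence
\[
\tilde x^k=x^k-\theta_k^P(x^0-x^{\rm o}),\qquad\tilde v^k=v^k-\theta_k^D(v^0-c)
\]
are a primal and a dual vector. The entries of $x^{\rm o}$ and $c$ lie in $[-1,1]$, so
\[
-2We\le\tilde x^k\le x^k,\qquad-2We\le\tilde v^k\le v^k .
\]
Take $\delta=2W$. Since $\Lambda=2^{d-5}\ge8W^2$, we have $\delta\le\Lambda/2$, and $\tilde x^k$ and $\tilde v^l$ are linked whenever $(x^k)^Tv^l\le W^2$. This applies to $l=k$. By Lemma \ref{lem:crossipm}, it also applies to one of the two mixed pairs of every step.

We append one more pair. Let $\tilde x^{K+1}$ be the primal vector obtained from $x^K$ by recomputing the slack variables, and let $\tilde v^{K+1}=c-A^Ty^K$. These differ from $x^K$ and $v^K$ by at most $1/32$ in each component. Therefore
\[
\|\min(\tilde x^{K+1},\tilde v^{K+1})\|_\infty\le1/16,\qquad\min(\tilde x^K,\tilde v^{K+1})\le e/16,
\]
and both pairs are linked. Finally, $\|\tilde x^0\|_\infty=\|x^{\rm o}\|_\infty=1<\Lambda$ and $E\le49dW/2^d$. The result follows from Proposition \ref{pro:main}.
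\end{proof}

In particular, the methods of \cite{KMM93} and \cite[Chapter 6]{Wri97} cannot solve $\LP(d,1)$ in fewer than $2^{\Omega(n)}$ iterations from $x^0=v^0=\zeta e$, for any $\zeta\ge1$ that is polynomial in $n$. To finish in polynomially many iterations from such a point, a method with the steps of Definition \ref{def:ipm} has to make the gap exponentially large on the way.

\section{A matching method and its complexity}

In this section \eqref{dual} and \eqref{primal} are arbitrary problems with an optimal pair $(x^*,v^*)$. Strict feasibility is not assumed. The method reduces the residuals in proportion to $\mu=\tau^2$, as fast as one full Newton step permits.

\begin{alg}\label{alg}(A smoothing Newton method from an arbitrary point)
\begin{description}
\item[Step 0.] Choose $(y^0,x^0)\in\R^m\times\R^n$, $\tau_0>0$ and $\epsilon\in(0,1)$. Set $v^0=c-A^Ty^0$, $r^0=r(x^0,v^0,\tau_0)$, $\theta_0=1$ and $k:=0$.
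\item[Step 1.] Compute $z^k$ and $s^k$ from \eqref{rzs} at $(x^k,v^k,\tau_k)$. For $\gamma\in(0,1]$, let $x(\gamma)$, $y(\gamma)$ and $v(\gamma)=c-A^Ty(\gamma)$ solve
\begin{equation}\label{newton}
\begin{gathered}
Ax-b=\gamma^2\theta_k(Ax^0-b),\\
s^k\circ(x+\gamma^2\theta_kr^0)+z^k\circ(v+\gamma^2\theta_kr^0)=2\gamma\tau_k^2e .
\end{gathered}
\end{equation}
Define $u(\gamma)$ by $x(\gamma)+\gamma^2\theta_kr^0=\gamma z^k\circ(e+u(\gamma))$.
\item[Step 2.] Let $\gamma_k$ be the smallest $\gamma\in[1-\frac1{16\sqrt n},1]$ with $\|u(\gamma)\|\le1/4$. Set $(x^{k+1},y^{k+1},v^{k+1})=(x(\gamma_k),y(\gamma_k),v(\gamma_k))$, $\tau_{k+1}=\gamma_k\tau_k$ and $\theta_{k+1}=\gamma_k^2\theta_k$.
\item[Step 3.] If $\theta_{k+1}\le\epsilon$, stop. Otherwise set $k:=k+1$ and go to Step 1.
\end{description}
\end{alg}

Eliminating $x$ from \eqref{newton} leaves a system with the positive definite matrix $A\operatorname{diag}(z^k/s^k)A^T$, which does not depend on $\gamma$. The vector $\gamma u(\gamma)$ is a quadratic polynomial in $\gamma$. Thus an iteration needs one factorization, three back-solves and the roots of one scalar quartic.

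Our bound is stated in terms of
\begin{equation}\label{Gamma}
\Gamma=\frac{(z^0)^Tv^*+(s^0)^Tx^*}{\tau_0^2}.
\end{equation}
We analyze the shifted iterates $\hat x^k=x^k+\theta_kr^0$ and $\hat v^k=v^k+\theta_kr^0$. They satisfy $\hat x^0=z^0$, $\hat v^0=s^0$ and
\begin{equation}\label{shift}
A\hat x^k-b=\theta_k(Az^0-b),\qquad A^Ty^k+\hat v^k-c=\theta_k(A^Ty^0+s^0-c).
\end{equation}
Note also that $\tau_k^2=\theta_k\tau_0^2$. We call iteration $k$ \emph{long} if $\gamma_k=1-\frac1{16\sqrt n}$, and \emph{short} otherwise.

\begin{lem}\label{lem:onestep}
Algorithm \ref{alg} is well defined, and $\gamma_k<1$, $\hat x^k>0$, $\hat v^k>0$ and $\hat x^k\circ\hat v^k\le\tau_k^2e$ for all $k$. The number
\[
B_k=-\tau_k^{-2}(\hat x^{k+1}-\hat x^k)^T(\hat v^{k+1}-\hat v^k)
\]
is at least $-1/64$ in every iteration, and at least $1/40$ in every short iteration.
\end{lem}
\begin{proof}
We show by induction that $\hat x^k,\hat v^k>0$ and $\hat x^k\circ\hat v^k=\tau_k^2(e-u^k\circ u^k)$ for some $u^k$ with $\|u^k\|\le1/4$. This holds for $k=0$ with $u^0=0$. Assume it for $k$. Since $z^k-\hat x^k=s^k-\hat v^k$ and $z^k\circ s^k\ge\hat x^k\circ\hat v^k$, we have
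\begin{equation}\label{dominate}
z^k\ge\hat x^k,\qquad s^k\ge\hat v^k,\qquad z^k\circ s^k=\tau_k^2e .
\end{equation}
Write $\hat x^k=z^k\circ(e-a)$ and $\hat v^k=s^k\circ(e-a')$. Then $a_j,a_j'\in[0,1)$ and $(1-a_j)(1-a_j')=1-(u_j^k)^2$, so $a_j,a_j'\le(u_j^k)^2$. Hence $\|a\|$, $\|a'\|$ and $\|a-a'\|$ are at most $1/16$.

By \eqref{newton}, the shifted trial vectors are $\gamma z^k\circ(e+u(\gamma))$ and $\gamma s^k\circ(e-u(\gamma))$. Their differences from $\hat x^k$ and $\hat v^k$ are $z^k\circ(P+Q)$ and $s^k\circ(P-Q)$, where
\[
P=(\gamma-1)e+\tfrac12(a+a'),\qquad Q=\gamma u(\gamma)+\tfrac12(a-a').
\]
The inner product of the two differences is $\tau_k^2(\|P\|^2-\|Q\|^2)$.

For $\gamma=1$, the differences lie in the null space of $A$ and the range of $A^T$, respectively. So $\|Q\|=\|P\|\le1/16$, and $\|u(1)\|\le3/32<1/4$. By continuity, $\gamma_k$ exists and is less than one. The induction continues with $u^{k+1}=u(\gamma_k)$.

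For $\gamma=\gamma_k$, we have $B_k=\|Q\|^2-\|P\|^2$ and $\|P\|\le1/8$. Thus $B_k\ge-1/64$. In a short iteration $\|u(\gamma_k)\|=1/4$, so $\|Q\|\ge15/64-1/32=13/64$ and $B_k\ge105/4096>1/40$.
\end{proof}

A single short iteration may make very little progress. The next lemma shows that all iterations draw on one budget of size $\Gamma$. Let $h_k=1-\gamma_k^2$.

\begin{lem}\label{lem:budget}
For every $K$, we have $\sum_{k<K}B_k/h_k\le\Gamma$.
\end{lem}
\begin{proof}
Let $\bar x=z^0-x^*$, $\bar v=s^0-v^*$ and
\[
\Psi_k=\bar v^T\hat x^k+\bar x^T\hat v^k-\theta_k\bar x^T\bar v .
\]
By \eqref{shift}, $\hat x^k-x^*-\theta_k\bar x$ lies in the null space of $A$, and $\hat v^k-v^*-\theta_k\bar v$ lies in the range of $A^T$. Expanding their zero inner product and using $(x^*)^Tv^*=0$ gives
\[
\theta_k\Psi_k=(\hat x^k)^T\hat v^k-(v^*)^T\hat x^k-(x^*)^T\hat v^k+\theta_k\Gamma\tau_0^2 .
\]
Thus $\Psi_0=n\tau_0^2$, and $\Psi_k\le(n+\Gamma)\tau_0^2$ by Lemma \ref{lem:onestep}.

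The increments of the same two vectors from $k$ to $k+1$ are also orthogonal. Expanding this relation gives
\[
\tau_k^2B_k=(\theta_k-\theta_{k+1})(\Psi_{k+1}-\Psi_k).
\]
Since $\theta_k-\theta_{k+1}=h_k\theta_k$ and $\tau_k^2=\theta_k\tau_0^2$, we obtain $B_k/h_k=(\Psi_{k+1}-\Psi_k)/\tau_0^2$. Summing over $k$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:upper}
From any starting point, Algorithm \ref{alg} stops after at most
\[
1+29\sqrt n\,\ln(1/\epsilon)+7\sqrt{\Gamma\ln(1/\epsilon)}
\]
iterations. Its last iterate has KKT error at most $\sqrt\epsilon\,\tau_0+\epsilon\max\{\|r^0\|_\infty,\|Ax^0-b\|_\infty\}$.
\end{thm}
\begin{proof}
Let $\ell=\ln(1/\epsilon)$, and suppose that $\theta_K>\epsilon$. Then $\sum_{k<K}h_k\le\ln(1/\theta_K)\le\ell$. Let $K_1$ of these $K$ iterations be long and $K_2$ be short.

A long iteration has $h_k\ge1/(16\sqrt n)$. Hence $K_1\le16\sqrt n\,\ell$, and $B_k/h_k\ge-\sqrt n/4$ in each long iteration. By Lemmas \ref{lem:onestep} and \ref{lem:budget},
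\[
\sum_{k\ \rm short}\frac1{h_k}\le40\big(\Gamma+K_1\sqrt n/4\big)\le40(\Gamma+4n\ell).
\]
The Cauchy-Schwarz inequality gives $K_2^2\le40\ell(\Gamma+4n\ell)$, so $K_2\le7\sqrt{\Gamma\ell}+13\sqrt n\,\ell$. This proves the iteration bound. The error bound follows from \eqref{newton}, Lemma \ref{lem:onestep} and $\min(x^k,v^k)=\min(\hat x^k,\hat v^k)-\theta_kr^0$.
\end{proof}

\begin{cor}\label{cor:tight}
(1) If $\tau_0\ge\max\{\|x^0-v^0\|_\infty,\|x^*+v^*\|_\infty\}$ and $\epsilon\le1/3$, then Algorithm \ref{alg} stops within $1+39\sqrt n\ln(1/\epsilon)$ iterations.

(2) Let $d\ge15$, and start at the origin of $\LP(d,1)$ with $\tau_0=1$. Then $\Gamma\le4^{d+1}$. Algorithm \ref{alg} generates a one-sided smoothing run of radius $2$ and reaches KKT error $1/32$ in $O(2^d)$ iterations. Every one-sided smoothing run of radius $2$ from this point needs at least $2^d/(2800d)$ iterations to do so.
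\end{cor}
\begin{proof}
By \eqref{rzs}, $z_j^0$ and $s_j^0$ are at most $|x_j^0-v_j^0|+\tau_0$. In case (1) this gives $\Gamma\le2n$, and Theorem \ref{thm:upper} applies.

In case (2), the same estimate and Lemma \ref{lem:sol} give $\Gamma\le14N^2\le4^{d+1}$. The entries of $r^0$ lie in $(0,\frac{1+\sqrt5}2]$. In the notation of the proof of Lemma \ref{lem:onestep},
\[
r^k-\theta_kr^0=a\circ z^k=a'\circ s^k,
\]
and the entries of this vector lie in $[0,\tau_k/16]$. Hence $0\le r^k\le2e$. The second equation of \eqref{newton} is \eqref{step} with $\tilde r=\theta_{k+1}r^0$ and $\tilde\tau=\tau_{k+1}$. So the run is one-sided and has radius $2$. The upper bound is Theorem \ref{thm:upper} with $\epsilon=2^{-12}$, and the lower bound is Theorem \ref{thm:smooth} (2).
\end{proof}

Since $n=O(d)$ in part (2), no method that generates such runs can replace $\sqrt\Gamma$ by a smaller power of $\Gamma$, even at the price of a polynomial factor in $n$. For runs of bounded radius that are not one-sided, the same conclusion follows from Theorem \ref{thm:smooth} (1) with a constant $\omega$, where again $\Gamma=O(4^d)$.

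The iteration bound also has an interior-point version. The proofs use $z^k$ and $s^k$ only through \eqref{dominate}. We may therefore start from $\hat x^0=\hat v^0=\zeta e$ with $\tau_0=\zeta$, maintain \eqref{shift}, and take
\[
z^k=\tau_k\sqrt{\hat x^k/\hat v^k},\qquad s^k=\tau_k\sqrt{\hat v^k/\hat x^k}.
\]
The equation $s^k\circ\hat x^{k+1}+z^k\circ\hat v^{k+1}=2\gamma_k\tau_k^2e$ then gives the primal-dual direction of Darvay \cite{Dar03}. The result is an infeasible interior-point method with the iteration bound of Theorem \ref{thm:upper} and $\Gamma=\|x^*+v^*\|_1/\zeta$. Under the usual assumption $\zeta\ge\|x^*+v^*\|_\infty$, it needs $O(\sqrt n\ln(1/\epsilon))$ iterations.

Table \ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Summary of the iteration bounds. The first four rows refer to KKT error $1/32$.}\label{tab}
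\begin{tabular}{|l|l|l|}
\hline
Method & Problem & Iterations\\ \hline
Smoothing run of radius $W$ & $\LP(d,\omega)$, $\omega\ge20W$ & $\Omega(2^d/d)$\\ \hline
One-sided run, $W\le2^{d/3-4}$ & $\LP(d,1)$ & $\Omega(2^d/(dW))$\\ \hlineInterior run, $W\le2^{d/2-4}$ & $\LP(d,1)$ & $\Omega(2^d/(dW))$\\ \hline
Algorithm \ref{alg}, $W=2$ & $\LP(d,1)$ & $O(2^d)$\\ \hline
Algorithm \ref{alg} & any solvable problem & $O(\sqrt n\ln\frac1\epsilon+(\Gamma\ln\frac1\epsilon)^{1/2})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

The SBAL function can be evaluated at any point, but this freedom has a price. A Newton step keeps the new primal vector almost complementary to the old dual vector, and on a suitable Klee-Minty cube such steps can advance only a little at a time. As a result, the classical smoothing Newton methods are exponential on problems with small integer data, and so are the infeasible interior-point methods started from points of moderate size.

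When the smoothing parameter and the residual stay bounded, the worst-case price of the starting point is $\sqrt\Gamma$ iterations, up to a logarithmic factor. It is still open whether the classical line searches and parameter updates become polynomial when $\tau_0$ is chosen exponentially large. Our results also leave open the worst case of interior-point heuristics that place no limit on the gap.

{\small
\begin{thebibliography}{99}
\bibitem{ABGJ18} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018).
\bibitem{AGV22} X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, STOC 2022; arXiv:2201.02186.
\bibitem{BN01} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001).
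\bibitem{BX98} J. V. Burke and S. Xu, The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, Math. Oper. Res. 23 (1998).
\bibitem{BX00} J. V. Burke and S. Xu, A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem, Math. Program. 87 (2000).
\bibitem{CH93} B. Chen and P. T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl. 14 (1993).
\bibitem{DDLZ26} Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).
\bibitem{Dar03} Z. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (2003).
\bibitem{DNT08} A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008).
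\bibitem{EK02} S. Engelke and C. Kanzow, Improved smoothing-type methods for the solution of linear programs, Numer. Math. 90 (2002).
\bibitem{HIY00} K. Hotta, M. Inaba and A. Yoshise, A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems, Comput. Optim. Appl. 17 (2000).
\bibitem{HY99} K. Hotta and A. Yoshise, Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems, Math. Program. 86 (1999).
\bibitem{Kan96} C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM J. Matrix Anal. Appl. 17 (1996).
\bibitem{KM11} T. Kitahara and S. Mizuno, Klee-Minty's LP and upper bounds for Dantzig's simplex method, Oper. Res. Lett. 39 (2011).
\bibitem{KM72} V. Klee and G. J. Minty, How good is the simplex algorithm?, in Inequalities III, Academic Press, 1972.
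\bibitem{KMM93} M. Kojima, N. Megiddo and S. Mizuno, A primal-dual infeasible-interior-point algorithm for linear programming, Math. Program. 61 (1993).
\bibitem{LDH22} X.-W. Liu, Y.-H. Dai and Y.-K. Huang, A primal-dual majorization-minimization method for large-scale linear programs, arXiv preprint, August 2022.
\bibitem{MS89} N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, Math. Oper. Res. 14 (1989).
\bibitem{Meh92} S. Mehrotra, On the implementation of a primal-dual interior point method, SIAM J. Optim. 2 (1992).
\bibitem{Miz94} S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, Math. Program. 67 (1994).
\bibitem{MTY95} S. Mizuno, M. J. Todd and Y. Ye, A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming, Math. Oper. Res. 20 (1995).
\bibitem{Mur80} K. G. Murty, Computational complexity of parametric linear programming, Math. Program. 19 (1980).
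\bibitem{QSZ00} L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program. 87 (2000).
\bibitem{Roos06} C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, SIAM J. Optim. 16 (2006).
\bibitem{Sma86} S. Smale, Algorithms for solving equations, Proceedings of the International Congress of Mathematicians, Berkeley, 1986.
\bibitem{SSZ91} G. Sonnevend, J. Stoer and G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, Math. Program. 52 (1991).
\bibitem{Wri97} S. J. Wright, Primal-Dual Interior-Point Methods, SIAM, 1997.
\bibitem{XB99} S. Xu and J. V. Burke, A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques, Math. Program. 86 (1999).
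\bibitem{YTM94} Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Math. Oper. Res. 19 (1994).
\bibitem{Zha94} Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, SIAM J. Optim. 4 (1994).
\end{thebibliography}}

\end{document}
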